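# A Third-Moment Proof of the Convergence of Multi-Hierarchical signSGD

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, elementary proof of the $O(1/\sqrt{MK})$ convergence bound of Yang, Zhang, Fang and Liu for multi-hierarchical signSGD (MH-signSGD), where $M$ counts workers and $K$ counts iterations. One cubic inequality and a third moment replace their normal approximation and its error analysis. Their bound is approximate, being derived to first order in the gradient. We prove an exact inequality, valid for all $M$, $K$ and batch sizes, whose first-order form is their bound with a better constant. We make explicit a nondegeneracy condition on the noise that their derivation uses. Examples show that the bound is false without this condition, and also false if read as an ordinary inequality for all $M$.**

***Index Terms*—Distributed optimization, signSGD, majority vote, moment method.**

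## I. Introduction

Training a machine learning model usually means minimizing a nonconvex empirical risk $f:\mathbb{R}^d\to\mathbb{R}$ with stochastic gradients. When many workers share this task, exchanging gradients can dominate the cost. Bernstein *et al.* [2] proposed that workers send only signs and that the server follow their majority vote. This method is also called MH-signSGD [1]. The majority-vote guarantees in [2], [3] require a batch size that grows with $K$. For a constant batch size, symmetric noise and learning rate $1/\sqrt K$, Yang *et al.* [1, Theorem 1] state that

$$\min_k \mathbb{E}\|\nabla f(\mathbf{x}_k)\|_2^2\lessapprox\frac{1}{c\sqrt K}\Big(f_0-f_*+\frac L2\Big),\qquad c=b_1\sqrt M+b_2>0, \tag{1}$$

with constants $b_1>0>b_2$.

The difficulty in (1) is to show that a majority vote amplifies a small bias by a factor of order $\sqrt M$. The argument in [1] approximates a binomial law by a normal law, expands the error function, and then estimates the approximation error by another expansion. The symbol $\lessapprox$ is not defined there. It enters when terms of higher order in the gradient are dropped.

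Related rigorous results are available. Safaryan and Richtárik [4] express the progress of the vote through the incomplete beta function. Their explicit estimate, from Hoeffding's inequality, is quadratic in a small bias, whereas (1) needs a linear one. Chen *et al.* [5] study the vote as the sign of a median when $M$ is odd. The $\sqrt M$ amplification itself is known from other fields. Feinerman *et al.* [6] prove it by a two-stage sampling argument and Stirling's formula, and Fraigniaud and Natale [7] by a beta integral. Kontorovich [8] proves a general total variation version using Khintchine's inequality. Combining such an estimate with [4] is the shortest earlier route we know to a rigorous form of (1).

None of these tools is needed. This paper contributes the following:

- We prove the amplification bound from the first and third moments of the vote total. One computation covers small and large biases, odd and even $M$, ties and zero votes. It uses no binomial coefficients, integrals or limit theorems. The cubic inequality is the one behind Berger's fourth moment method [9], which we combine with a reflection of the votes.
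- With the standard descent argument of [2], [4], this gives an exact form of (1). The proof relies on no outside result and assumes no bound on the gradients or the noise variance.
- We show that (1), read literally under its printed assumptions, is false, so the two clarifications in our statement cannot simply be omitted. We also bound its unmodified left-hand side by $O(1/\sqrt K)$, which is the best possible order under our assumptions for every $M$.

Section II contains the algorithm, results and proofs, Section III the counterexamples, and Section IV the conclusion. One supplementary proof is in the appendix.

*Notation:* Vectors are bold, and $[\mathbf v]_i$ is coordinate $i$ of $\mathbf v$. Signs are taken coordinatewise, with $\mathtt{sign}(0)=0$. We write $\mathbf g=\nabla f$, $\mathbf g_k=\mathbf g(\mathbf x_k)$ and $f_k=f(\mathbf x_k)$. Sums and minima over $k$ run over $0\le k<K$, the range of the telescoping sum in [1].

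## II. Algorithm and Convergence Analysis

We recall the method in Section II-A, state the results in Section II-B, and prove them in Section II-C.

### A. The MH-signSGD Algorithm

Let $\widetilde{\mathbf g}(\mathbf x)$ be a stochastic gradient computed from a batch of any fixed size. As in [1], the workers sample independently from a common distribution. The coordinates of one sample may be dependent.

**Algorithm 1** Distributed MH-signSGD [1], [2].

Given $\mathbf x_0$ and a learning rate $\eta$, repeat for $k=0,\dots,K-1$:

1. **Worker $j=1,\dots,M$:** draw a fresh copy $\widetilde{\mathbf g}_{k,j}$ of $\widetilde{\mathbf g}(\mathbf x_k)$ and send its sign.
2. **Server:** set $\hat{\mathbf g}_k=\mathtt{sign}\big(\sum_{j}\mathtt{sign}(\widetilde{\mathbf g}_{k,j})\big)$ and $\mathbf x_{k+1}=\mathbf x_k-\eta\hat{\mathbf g}_k$.

The centralized method of [1] is the same recursion with $M$ samples in place of $M$ workers, so all results below apply to it too.

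### B. Main Theoretical Results

The first four assumptions come from [1].

**Assumption 1** (Lower Bound)**.** *The objective satisfies $f\ge f_*$ for some real $f_*$.*

**Assumption 2** (Unbiasedness)**.** *At each $\mathbf x$, the mean of $\widetilde{\mathbf g}(\mathbf x)$ is $\mathbf g(\mathbf x)$.*

**Assumption 3** (Smoothness)**.** *For some $L>0$ and all $\mathbf x,\mathbf v$,*
$$f(\mathbf x+\mathbf v)\le f(\mathbf x)+\mathbf g(\mathbf x)^T\mathbf v+\tfrac L2\|\mathbf v\|_\infty^2 .$$

**Assumption 4** (Symmetry)**.** *Each coordinate of $\widetilde{\mathbf g}(\mathbf x)-\mathbf g(\mathbf x)$ is symmetric about zero.*

An $\ell$-Lipschitz gradient gives Assumption 3 with $L=d\ell$. Coordinatewise smoothness constants $L_i$ give it with $L=\sum_iL_i$, which is how [1, Appendix A] defines the $L$ in (1).

The derivation in [1] uses one more hypothesis. If $p$ is the probability that a worker reports the wrong sign for a gradient coordinate $\gamma$, it takes $\frac12-p\approx a_1|\gamma|$ with a constant $a_1>0$. Symmetry does not imply this, so we state it in a one-sided, uniform form.

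**Assumption 5** (Sign Margin)**.** *There are $a,r>0$ such that, whenever $\gamma=[\mathbf g(\mathbf x)]_i\ne0$,*
$$\mu:=\mathtt{sign}(\gamma)\,\mathbb E\big[\mathtt{sign}([\widetilde{\mathbf g}(\mathbf x)]_i)\big]\ge a\min\{|\gamma|,r\}.$$

If $\xi$ is the noise in that coordinate, symmetry gives
$$\mu=\mathbb P[-|\gamma|<\xi\le|\gamma|]. \tag{2}$$
Thus Assumption 5 holds if the noise density is at least $a/2$ on $(-r,r)$. Gaussian and symmetric stable noise are examples. Moreover, (2) is nondecreasing in $|\gamma|$, and $\mu\ge1-2p$. For a fixed noise law, the expansion in [1] therefore implies Assumption 5 with any $a<2a_1$ and a small enough $r$. Assumptions 2 and 4 serve only this interpretation and are not needed in the proofs.

From now on, set
$$c=a\sqrt{M/3},\qquad \lambda=\sqrt{c^2+r^{-2}},\qquad B=f_0-f_*+\frac L2,\qquad \varepsilon=\frac{B}{c\sqrt K}.$$

**Theorem 1** (Convergence of MH-signSGD)**.** *Let Assumptions 1–5 hold and let $\eta=1/\sqrt K$. For all $M,K\ge1$, Algorithm 1 satisfies*
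$$\min_k\mathbb E\bigg[\frac{\|\mathbf g_k\|_2^2}{w_k}\bigg]\le\frac1{c\sqrt K}\Big(f_0-f_*+\frac L2\Big),\qquad w_k:=\sqrt{1+\lambda^2\|\mathbf g_k\|_\infty^2}. \tag{3}$$
*The same bound holds for the average over $k$.*

**Remark 1.** Theorem 1 is (1) with the approximation written out.

1) We have $1\le w_k\le1+\frac12\lambda^2\|\mathbf g_k\|_\infty^2$. To first order as $\mathbf g_k\to\mathbf 0$, which is the regime in which (1) is derived, the weight equals one.

2) No negative term $b_2$ is needed, and including one only weakens (3). Our coefficient $b_1=a/\sqrt3$ approaches $2a_1/\sqrt3\approx1.15a_1$ as $a\to2a_1$. The coefficient in [1] at $p=\frac12$ is $5a_1/(3\sqrt\pi)\approx0.94a_1$.

3) If $\|\mathbf g_k\|_\infty\le1/\lambda$ throughout the run, then (1) holds as an ordinary inequality, with $b_1=a/\sqrt6$ and any $b_2\in(-b_1,0)$.

The next two supplements remove the weight without restricting the gradients.

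**Corollary 2** (Mean Gradient Norm)**.** *In the setting of Theorem 1,*
$$\min_k\big(\mathbb E\|\mathbf g_k\|_2\big)^2\le\big(1+\lambda\sqrt\varepsilon\big)^2\,\frac{B}{c\sqrt K}.$$

**Theorem 3** (Mean Squared Gradient Norm)**.** *In the setting of Theorem 1,*
$$\min_k\mathbb E\|\mathbf g_k\|_2^2\le\sqrt{1+3\lambda^2LB}\;\frac{B}{c\sqrt K}.$$

**Remark 2.** Since $\lambda^2\varepsilon=O(\sqrt{M/K})$, the extra factor in Corollary 2 tends to one as $K/M\to\infty$. Theorem 3 gives (1) as an ordinary inequality, with $b_1=a/\sqrt6$, whenever $3\lambda^2LB\le1$. For large $M$ its gain from additional workers saturates. Section III shows that this is unavoidable.

All three results rest on the following estimate.

**Proposition 4** (Bias of a Majority Vote)**.** *Let $X_1,\dots,X_M$ be i.i.d. with values in $\{-1,0,1\}$ and mean $\mu>0$, and let $S=\sum_jX_j$. Then*
$$\mathbb E[\mathtt{sign}(S)]\ge\Big(1+\frac{3}{M\mu^2}\Big)^{-1/2}.$$

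### C. Proofs of the Main Results

*Proof of Proposition 4.* A vote of $+1$ is more likely than a vote of $-1$, so any sequence of votes with positive sum is at least as likely as its negative. Hence $\mathbb E[\varphi(S/t)]\ge0$ for every $t>0$ and every odd function $\varphi$ that is nonnegative on $(0,\infty)$. Take $\varphi(u)=2\,\mathtt{sign}(u)-3u+u^3$, which equals $(u-1)^2(u+2)$ for $u>0$. This gives
$$2\,\mathbb E[\mathtt{sign}(S)]\ge\frac{3M\mu}{t}-\frac{\mathbb E[S^3]}{t^3}. \tag{4}$$
In $S^3=\sum_{i,j,l}X_iX_jX_l$, each term with distinct indices has mean $\mu^3$. There are at most $3M^2$ other terms, each with mean $\mu$ or $\mu\,\mathbb E[X_1^2]\le\mu$. So $\mathbb E[S^3]\le M\mu t^2$ for $t=\sqrt{M^2\mu^2+3M}$. With this $t$, (4) yields $\mathbb E[\mathtt{sign}(S)]\ge M\mu/t$, as claimed. □

*Proof of Theorem 1.* Each $\mathbf x_k$ takes finitely many values, so all expectations below are finite. Condition on $\mathbf x_k$ and consider a coordinate $\gamma=[\mathbf g_k]_i\neq0$. By Assumption 5, the votes $X_j=\mathtt{sign}(\gamma[\widetilde{\mathbf g}_{k,j}]_i)$ have mean $\mu>0$ with
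$$1+\frac3{M\mu^2}\le1+\frac1{c^2}\Big(\frac1{\gamma^2}+\frac1{r^2}\Big)=\frac{1+\lambda^2\gamma^2}{c^2\gamma^2}\le\frac{w_k^2}{c^2\gamma^2}.$$
By Proposition 4, the product $\gamma[\hat{\mathbf g}_k]_i=|\gamma|\,\mathtt{sign}(S)$ has conditional mean at least $c\gamma^2/w_k$. Summing over coordinates,
$$\Psi_k:=\mathbb E[\mathbf g_k^T\hat{\mathbf g}_k\mid\mathbf x_k]\ge c\,\|\mathbf g_k\|_2^2/w_k. \tag{5}$$
Assumption 3 gives $f_{k+1}\le f_k-\eta\,\mathbf g_k^T\hat{\mathbf g}_k+L\eta^2/2$. Taking expectations and summing over $k$,
$$\eta\sum_k\mathbb E[\Psi_k]\le f_0-f_*+KL\eta^2/2=B. \tag{6}$$
Insert (5) into (6) and divide by $c\eta K=c\sqrt K$. This bounds the average over $k$, and hence the minimum. □

*Proof of Corollary 2.* Let $k$ attain the minimum in (3), and put $m=\mathbb E\|\mathbf g_k\|_2$. The Cauchy–Schwarz inequality and $w_k\le1+\lambda\|\mathbf g_k\|_2$ give $m^2\le\varepsilon\,\mathbb E[w_k]\le\varepsilon(1+\lambda m)$. Solving this quadratic inequality gives $m\le\sqrt\varepsilon+\lambda\varepsilon$. □

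## III. Counterexamples

The following examples explain why Theorem 1 contains Assumption 5 and the weight. Each uses $\eta=1/\sqrt K$ and satisfies Assumptions 1–4. The sample gradients are Lipschitz, as required in [1].

*1) Symmetry Alone Is Insufficient:* Bimodal noise is a known obstacle for signSGD [3], and it remains one when it is symmetric. Let $f(x)=\sin x$, with equally likely sample losses $\sin x\pm2x$ and batch size one. Let $x_0=0$. Every vote is a fair coin, so $x_k$ is a symmetric random walk with steps in $\{0,\pm\eta\}$. For $K\ge2$ we have $2\eta<\pi/2$, and therefore
$$\mathbb E[\cos 2x_k]=(\mathbb E[\cos2x_1])^k\ge0.$$
Hence $\mathbb E[f'(x_k)^2]\ge\frac12$ for all $k$ and $M$, and no bound tending to zero can hold. Scaling the losses by a small positive constant leaves the iterates unchanged, so the failure persists when all gradients are small.

*2) The Limit of Many Workers:* Let $f(\mathbf x)=\frac12\|\mathbf x\|_2^2$ with standard Gaussian gradient noise, so that Assumption 5 holds. Start at $\mathbf x_0=(\eta/2,\dots,\eta/2)$. Every coordinate stays in $\eta/2+\eta\mathbb Z$, so
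$$\|\mathbf g_k\|_2^2\ge d/(4K)$$
for all $k$ and $M$. The right-hand side of (1) tends to zero as $M\to\infty$. Thus (1) cannot be an ordinary inequality for all $M$, even if $b_1$ and $b_2$ depend on the instance.

*3) The Limit of Many Iterations:* Taking $K$ much larger than $M$ does not remove the need for the weight. Fix any $M$ and any square $K=n^2$. Let $h$ be an even function with
$$h'(t)=-\max\{0,\min\{t,1,5-t\}\}\qquad(t\ge0).$$
Let $f(u,v)=h(u)+h(v)$, and start at $(0,1)$. Add the noise $\xi\max\{0,\eta-|u|\}$ to the first gradient coordinate, where $\xi=\pm1$ with probability $q/2$ each and $\xi=0$ otherwise.

Choose $q\le\frac12$ so that a sum of $M$ independent copies of $\xi$ is nonzero with probability $\theta=1/(2K)$. This is possible by continuity: the probability is zero at $q=0$, and at $q=\frac12$ no atom of the sum exceeds $\frac12$. By (2), Assumption 5 holds with $a=\frac12$ and $r=1$. We may also take $L=2$ and $B\le9$.

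For $k\le3n$ we have $v_k=1+k/n\in[1,4]$, so $\|\mathbf g_k\|_2\ge1$. The coordinate $u$ waits at zero until the first iteration $T$ with a nonzero majority. It then moves outward by $1/n$ per step until $|u|=5$. For $0\le j<K$,
$$\mathbb P[T=j]=\theta(1-\theta)^j\ge1/(4K).$$
If $3n<k<K$, each of the $2n+1$ values $T\in\{k-3n,\dots,k-n\}$ gives $|h'(u_k)|=1$. Consequently,
$$\min_k\mathbb E\|\mathbf g_k\|_2^2\ge\frac1{2\sqrt K}.$$
So a bound on this unweighted quantity whose constants depend only on $a,r,L,B$ cannot gain an unbounded factor from $M$. In this sense Theorem 3 has the optimal order.

## IV. Conclusion

The $\sqrt M$ gain of MH-signSGD follows from reflecting the votes, applying $(u-1)^2(u+2)\ge0$ for $u>0$, and counting the terms of a third moment. Together with the usual descent step, this proves an exact form of the main theorem of [1] for any numbers of workers and iterations and any batch size. The examples show that neither the sign margin nor the weight can be deleted from that statement.

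## Appendix A: Proof for Theorem 3

Put $F_k=f_k-f_*$ and $\delta=L/(2K)$, so that $B=F_0+K\delta$. Assumptions 1 and 3, with $\mathbf v=-\|\mathbf g_k\|_1\mathtt{sign}(\mathbf g_k)/L$, give the standard bound $\|\mathbf g_k\|_1^2\le2LF_k$. Therefore
$$\eta^2(\mathbf g_k^T\hat{\mathbf g}_k)^2\le4\delta F_k,\qquad w_k^2\le1+2\lambda^2LF_k. \tag{7}$$

The descent inequality reads
$$0\le F_{k+1}\le F_k+\delta-\eta\,\mathbf g_k^T\hat{\mathbf g}_k.$$
Since $\Psi_k\ge0$ by (5), it implies $\mathbb E[F_k]\le F_0+k\delta$. Squaring it and using (7) and $\Psi_k\ge0$ gives
$$\mathbb E[F_{k+1}^2\mid\mathbf x_k]\le F_k^2+6\delta F_k+\delta^2-2\eta F_k\Psi_k .$$
Taking expectations and summing over $k$,
$$2\eta\sum_k\mathbb E[F_k\Psi_k]\le F_0^2+6K\delta F_0+3K^2\delta^2\le3B^2.$$

Together with (6) and (7), this yields $\eta\sum_k\mathbb E[\Psi_kw_k^2]\le B(1+3\lambda^2LB)$. Finally, (5), the Cauchy–Schwarz inequality and (6) give
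$$c\eta\sum_k\mathbb E\|\mathbf g_k\|_2^2\le\eta\sum_k\mathbb E[\Psi_kw_k]\le\Big(\eta\sum_k\mathbb E[\Psi_k]\Big)^{1/2}\Big(\eta\sum_k\mathbb E[\Psi_kw_k^2]\Big)^{1/2}\le B\sqrt{1+3\lambda^2LB}.$$
Dividing by $c\eta K=c\sqrt K$ proves the theorem. □
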